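\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the first order perturbation formula for the multidimensional total least squares problem with linear equality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Liu, Jia and Wei for the Fr\'echet derivative of the minimum Frobenius norm solution of the multidimensional total least squares problem with linear equality constraint (TLSE). The hypotheses are theirs: a constraint matrix of full row rank, a singular value gap at the truncation index, and a rank condition on a block of singular vectors. The solution is read off from a spectral projector of one symmetric matrix, which is a rational function of the data. The formula then follows by direct differentiation, with no limit process and no appeal to the perturbation theory of unconstrained total least squares. Under the same hypotheses, this matrix also shows that the weighted total least squares solution and its derivative converge to those of the TLSE problem. The exact expressions for the condition numbers follow as corollaries.
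\end{abstract}

\section{Introduction}

Let $A\in\R^{q\times n}$ and $B\in\R^{q\times d}$ both be subject to errors. The total least squares (TLS) method \cite{gv} treats the system $AX\approx B$ by looking for the smallest correction of $[A\ \ B]$ that makes it solvable. If $X$ must also satisfy some equations exactly, one arrives at the multidimensional TLS problem with linear equality constraint (TLSE):
\begin{equation}\label{tlse}
\min_{E,F}\|[E\ \ F]\|_F\quad\mbox{subject to}\quad (A+E)X=B+F,\quad CX=D,
\end{equation}
where $C\in\R^{p\times n}$ has full row rank and $D\in\R^{p\times d}$. For $d=1$, Dowling, Degroat and Linebarger \cite{ddl} solved it by a QR factorization followed by a singular value decomposition (SVD).

The condition numbers of such a problem are determined by the derivative of its solution with respect to the data. When there is no constraint and $d=1$, this derivative was computed by Baboulin and Gratton \cite{bg}, among others, and for the truncated solution by Gratton, Titley-Peloquin and Ilunga \cite{gti}. When there is no constraint and $d>1$, it was found by Zheng, Meng and Wei \cite{zmw}. When a constraint is present and $d=1$, Liu and Jia \cite{lj} obtained it as a limit of derivatives of weighted TLS solutions. Samar \cite{sa} used their formula to study structured condition numbers.

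The general case is the main theorem of Liu, Jia and Wei \cite[Theorem 4.2]{ljw}, and theirs is the only proof known to us. It has four stages. An invariant subspace perturbation theorem is used to expand the SVD of a matrix with scaled columns. This expansion is applied to a TLS problem in which the constraint has weight $\epsilon^{-1}$. The perturbation theorem of \cite{zmw} is applied to that problem. Finally, the result is rescaled and $\epsilon$ is sent to zero. Identifying the limit with the derivative of the TLSE solution also calls for some uniformity in $\epsilon$, which is not discussed there.

In this paper we prove the same theorem, under the same hypotheses, without any of these stages. Let $T$ be the matrix obtained by stacking $[C\ \ D]$ on top of $[A\ \ B]$, and put
\[
R=I-T^T\big(TT^T+\diag(0_p,I_q)\big)^{-1}T .
\]
The eigenvectors of $R$ are exactly the vectors from which the TLSE solution is built. Since $R$ is rational in $T$, the solution is analytic in $T$, and its derivative comes from the chain rule. Replacing $0_p$ by $\epsilon^2I_p$ gives the weighted problem, so the limit theorem \cite[Theorem 3.3]{ljw} comes out of the same argument.

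The ingredients are classical. Working with inverse weights, which may vanish, is a known device for constrained linear least squares; see Gulliksson and Wedin \cite{gw}. The matrix $R$ has the form of the covariance update in Kalman filtering \cite{kal}, with some measurements free of noise. The derivative of a spectral projector is standard \cite{kato}, and the sensitivity of singular subspaces is treated in \cite{sun,van}. The formulae proved below are due to \cite{ljw}. Our contribution is their derivation from $R$, together with the joint analyticity in the data and in $\epsilon^2$.

Throughout, $M^\dag$ is the Moore--Penrose inverse of $M$, $\sigma_i(M)$ is its $i$-th largest singular value, $|M|$ is its entrywise absolute value, and $\|M\|_{\max}$ is the largest entry of $|M|$. The operator $\vc$ stacks columns, so that $\vc(M_1YM_2)=(M_2^T\otimes M_1)\vc(Y)$. The permutation matrix $\Pi_{(a,b)}$ is defined by $\Pi_{(a,b)}\vc(Y)=\vc(Y^T)$ for $Y\in\R^{a\times b}$.

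\section{Preliminaries}

We first recall the TLSE solution in the notation of \cite{ljw}, and then prove two elementary facts about projectors.

\subsection{The minimum Frobenius norm TLSE solution}

Write
\[
\wt C=[C\ \ D],\qquad \wt A=[A\ \ B],\qquad T=\begin{bmatrix}\wt C\\ \wt A\end{bmatrix}.
\]
The matrix $T$ is denoted by $[L\ \ H]$ in \cite{ljw}. Let the columns of $\wt Q_2$ be an orthonormal basis of the null space of $\wt C$, and take the skinny SVDs
\begin{equation}\label{svd}
\wt C=U_CS_CV_C^T,\qquad \wt A\wt Q_2=\wt U\wt\Sigma\wt V^T,\qquad
\wt\Sigma=\diag(\wt\sigma_1,\dots,\wt\sigma_{n+d-p}),
\end{equation}
with $\wt\sigma_1\ge\dots\ge\wt\sigma_{n+d-p}\ge0$. As in \cite{ljw}, $\wt U$ has $n+d-p$ orthonormal columns, so $q\ge n+d-p$. Put $\ov V=\wt Q_2\wt V$.

Fix an integer $k$ with $0\le k\le n-p$, and set $t=p+k$ and $r=n+d-t$. Split $\wt U=[\wt U_1\ \ \wt U_2]$, $\ov V=[\ov V_1\ \ \ov V_2]$ and $\wt\Sigma=\diag(\wt\Sigma_1,\wt\Sigma_2)$ after the $k$-th column. Write
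\[
\wh V_1=[V_C\ \ \ov V_1]=\begin{bmatrix}\wh V_{11}\\ \wh V_{21}\end{bmatrix},\qquad
\ov V_2=\begin{bmatrix}\ov V_{12}\\ \ov V_{22}\end{bmatrix},
\]
where the upper blocks have $n$ rows and the lower blocks have $d$ rows. The matrix $[\wh V_1\ \ \ov V_2]$ is orthogonal. The hypotheses of \cite{ljw} are
\begin{equation}\label{hyp}
\rank\wt C=p,\qquad \wt\sigma_k>\wt\sigma_{k+1},\qquad \rank\ov V_{22}=d,
\end{equation}
where the second is void if $k=0$. Under them, the minimum Frobenius norm TLSE solution of index $t$ is
\begin{equation}\label{sol}
X_t=X_t(T)=-\ov V_{12}\ov V_{22}^\dag .
\end{equation}
We take (\ref{sol}) as the definition; its relation to (\ref{tlse}) is described in \cite[Section 2.2]{ljw}. When $T$ is perturbed, $k$ is kept fixed.

\subsection{Two facts about projectors}

Let $\Omega=\ov V_2\ov V_2^T$, and partition its rows and columns into groups of sizes $n$ and $d$. Then $\Omega_{12}=\ov V_{12}\ov V_{22}^T$ and $\Omega_{22}=\ov V_{22}\ov V_{22}^T$. The next lemma uses only the orthogonality of $[\wh V_1\ \ \ov V_2]$. Its last identity is known; see \cite{zmw}.

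\begin{lemma}\label{lem:X}
The matrix $\ov V_{22}$ has rank $d$ if and only if $\Omega_{22}$ is nonsingular. In that case, with $F_{\ov V_{22}}=I_r-\ov V_{22}^\dag\ov V_{22}$,
\[
X_t=-\Omega_{12}\Omega_{22}^{-1},\qquad
[I_n\ \ X_t]\ov V_2=\ov V_{12}F_{\ov V_{22}},\qquad
[I_n\ \ X_t]\wh V_1=\wh V_{11}^{\dag T}.
\]
\end{lemma}

\begin{proof}
The rank statement is clear. The first two identities follow from (\ref{sol}) and $\ov V_{22}^\dag=\ov V_{22}^T\Omega_{22}^{-1}$. For the third, let $M=\wh V_{11}+X_t\wh V_{21}$. Since $\Omega=I-\wh V_1\wh V_1^T$, we have $X_t=\wh V_{11}\wh V_{21}^T\Omega_{22}^{-1}$, so $M=\wh V_{11}Z$ for a square matrix $Z$. Since $\wh V_{11}^T\ov V_{12}=-\wh V_{21}^T\ov V_{22}$, we have $\wh V_{11}^TX_t=\wh V_{21}^T$, so $\wh V_{11}^TM=\wh V_1^T\wh V_1=I_t$. Hence $Z=(\wh V_{11}^T\wh V_{11})^{-1}$ and $M=\wh V_{11}^{\dag T}$.
\end{proof}

The second fact is the usual first order formula for a spectral projector \cite[Chapter II]{kato}.

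\begin{lemma}\label{lem:proj}
Let $S_0$ be a real symmetric matrix with orthonormal eigenvectors $v_1,\dots,v_{t+r}$ and eigenvalues $\lambda_1\le\dots\le\lambda_t<\lambda_{t+1}\le\dots\le\lambda_{t+r}$. For symmetric $S$ near $S_0$, the $r$ largest eigenvalues of $S$ remain separated from the others, and the orthogonal projector onto their invariant subspace is a real analytic function of $S$. Its derivative at $S_0$ in a symmetric direction $E$ is
\[
\sum_{i\le t<j}\frac{v_i^TEv_j}{\lambda_j-\lambda_i}\,(v_iv_j^T+v_jv_i^T).
\]
\end{lemma}

\begin{proof}
Take a circle $\gamma$ with $\lambda_{t+1},\dots,\lambda_{t+r}$ inside and $\lambda_1,\dots,\lambda_t$ outside. By continuity, $\gamma$ separates the eigenvalues of a nearby $S$ in the same way. By Cauchy's formula, the projector is then $\frac1{2\pi\mathrm i}\oint_\gamma(zI-S)^{-1}dz$. For small $E=S-S_0$, the Neumann series of the integrand converges uniformly on $\gamma$, which gives analyticity. Its linear term is $(zI-S_0)^{-1}E(zI-S_0)^{-1}$. So in the basis $(v_i)$ the derivative has entries
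\[
v_i^TEv_j\cdot\frac1{2\pi\mathrm i}\oint_\gamma\frac{dz}{(z-\lambda_i)(z-\lambda_j)} .
\]
The second factor is $1/(\lambda_j-\lambda_i)$ if $i\le t<j$, and it vanishes if $\lambda_i$ and $\lambda_j$ lie on the same side of $\gamma$.
\end{proof}

\section{One matrix for the TLSE and weighted TLS problems}

For $\epsilon>0$, let $W_\epsilon=\diag(\epsilon I_p,I_q)$ and $T_\epsilon=W_\epsilon^{-1}T$. Let $V_{12(\epsilon)}$ and $V_{22(\epsilon)}$ be the first $n$ and the last $d$ rows of the matrix formed by the last $r$ right singular vectors of $T_\epsilon$. If
\begin{equation}\label{whyp}
\sigma_t(T_\epsilon)>\sigma_{t+1}(T_\epsilon),\qquad \rank V_{22(\epsilon)}=d,
\end{equation}
the minimum Frobenius norm weighted TLS solution is $X_{t(\epsilon)}=-V_{12(\epsilon)}V_{22(\epsilon)}^\dag$; see \cite{wei}.

To treat both problems at once, let $J_\theta=\diag(\theta I_p,I_q)$ for real $\theta$, and define
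\begin{equation}\label{R}
\Gamma(T,\theta)=(TT^T+J_\theta)^{-1}T,\qquad R(T,\theta)=I_{n+d}-T^T\Gamma(T,\theta).
\end{equation}
The matrix $R$ is symmetric and rational in $(T,\theta)$. As in \cite{ljw}, put
\[
\bP=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad
\bQ=\begin{bmatrix}-(\wt A\wt C^\dag)^T\\ I_q\end{bmatrix}.
\]
For $1\le i\le n+d$, let $v_i$ be the $i$-th column of $[V_C\ \ \ov V]$, let $w_i$ be the $i$-th column of $[\bP U_C\ \ \bQ\wt U]$, and let $s_i$ be the $i$-th diagonal entry of $\diag(S_C,\wt\Sigma)$. Set $\tau_i=0$ for $i\le p$ and $\tau_i=1$ for $i>p$.

\begin{lemma}\label{lem:R}
Let $\rank\wt C=p$.

{\rm(a)} The matrix $TT^T+J_0$ is positive definite, and for every $i$,
\begin{equation}\label{eig}
\Gamma(T,0)v_i=\frac{s_i}{s_i^2+\tau_i}\,w_i,\qquad
R(T,0)v_i=\lambda_iv_i,\qquad \lambda_i=\frac{\tau_i}{s_i^2+\tau_i}.
\end{equation}

{\rm(b)} For $\epsilon>0$, $R(T,\epsilon^2)=(I+T_\epsilon^TT_\epsilon)^{-1}$.
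\end{lemma}

\begin{proof}
(a) If $y^T(TT^T+J_0)y=0$, then $y=\bP y_1$ with $\wt C^Ty_1=0$, so $y=0$. Next, (\ref{svd}) and $I-\wt C^\dag\wt C=\wt Q_2\wt Q_2^T$ give
\[
\bP^TT=U_CS_CV_C^T,\qquad \bQ^TT=\wt U\wt\Sigma\ov V^T,\qquad
J_0\bP=0,\qquad J_0\bQ\wt U\wt\Sigma=T\ov V .
\]
Column by column, these relations yield
\[
T^Tw_i=s_iv_i,\qquad s_iJ_0w_i=\tau_iTv_i .
\]
Hence $(TT^T+J_0)s_iw_i=(s_i^2+\tau_i)Tv_i$. Since $s_i^2+\tau_i>0$, this is the first formula in (\ref{eig}). Multiplying that formula by $T^T$ gives the second.

(b) Since $TT^T+J_{\epsilon^2}=W_\epsilon(I+T_\epsilon T_\epsilon^T)W_\epsilon$, we have
\[
R(T,\epsilon^2)=I-T_\epsilon^T(I+T_\epsilon T_\epsilon^T)^{-1}T_\epsilon=(I+T_\epsilon^TT_\epsilon)^{-1}.\qedhere
\]
\end{proof}

Thus the eigenvalues of $R(T,0)$, in increasing order, are $p$ zeros followed by the numbers $1/(1+\wt\sigma_i^2)$. The gap condition in (\ref{hyp}) says precisely that $\lambda_t<\lambda_{t+1}$, and $\Omega=\ov V_2\ov V_2^T$ is the projector belonging to the $r$ largest eigenvalues. By (b), the same holds for $R(T,\epsilon^2)$, with the gap in (\ref{whyp}) and the last $r$ right singular vectors of $T_\epsilon$.

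\begin{theorem}\label{thm:an}
Let $T$ satisfy (\ref{hyp}). There is a real analytic function $\mathcal X$ on a neighbourhood of $(T,0)$ with the following property. For all $T'$ near $T$ and all small $\epsilon>0$, conditions (\ref{hyp}) and (\ref{whyp}) hold for $T'$, and
\[
X_t(T')=\mathcal X(T',0),\qquad X_{t(\epsilon)}(T')=\mathcal X(T',\epsilon^2).
\]
In particular, $X_{t(\epsilon)}=X_t+\mathcal O(\epsilon^2)$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:R}(a), $R$ is analytic near $(T,0)$, and $R(T,0)$ has the gap $\lambda_t<\lambda_{t+1}$. By Lemma \ref{lem:proj}, the gap persists, and the projector $\Omega(T',\theta)$ belonging to the $r$ largest eigenvalues of $R(T',\theta)$ is analytic. Its block $\Omega_{22}$ is nonsingular at $(T,0)$, hence nearby. Define $\mathcal X=-\Omega_{12}\Omega_{22}^{-1}$. The first $p$ rows of $T'$ remain linearly independent, so Lemma \ref{lem:R} applies to $T'$. The observation before the theorem and Lemma \ref{lem:X} now give the assertions, both for $\theta=0$ and for $\theta=\epsilon^2$.
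\end{proof}

\section{Condition numbers of TLSE}

Let $\Delta$ be a perturbation of $T$, and let $\Delta X_t=X_t(T+\Delta)-X_t(T)$. We first compute the linear part of $\Delta X_t$, and then read off the condition numbers.

\subsection{The first order perturbation estimate}

The following is Theorem 4.2 of \cite{ljw}.

\begin{theorem}\label{thm:main}
Let $T$ satisfy (\ref{hyp}), and put $S_1=\diag(S_C,\wt\Sigma_1)$ and $D_\tau=\diag(0_p,I_k)$. Then $\vc(X_t)$ is a Fr\'echet differentiable function of $\vc(T)$, and for sufficiently small $\|\Delta\|_F$,
\begin{equation}\label{main}
\vc(\Delta X_t)=K\vc(\Delta)+\mathcal O(\|\Delta\|_F^2),\qquad K=(H_1+H_2)G\wh Z,
\end{equation}
where
\begin{align*}
H_1&=\big((\ov V_{22}\ov V_{22}^T)^{-1}\wh V_{21}\big)\otimes\big(\ov V_{12}F_{\ov V_{22}}\big),\qquad
H_2=\big(\ov V_{22}^{\dag T}\otimes\wh V_{11}^{\dag T}\big)\Pi_{(r,t)},\\
G&=\big(S_1^2\otimes I_r-D_\tau\otimes(\wt\Sigma_2^T\wt\Sigma_2)\big)^{-1}\big[I_t\otimes\wt\Sigma_2^T\quad S_1\otimes I_r\big],\\
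\wh Z&=\begin{bmatrix}[0_{(n+d)\times p}\ \ \ov V_1]^T\otimes(\bQ\wt U_2)^T\\[3pt]
\Pi_{(t,r)}\big(\ov V_2^T\otimes[\bP U_C\ \ \bQ\wt U_1]^T\big)\end{bmatrix}.
\end{align*}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:an}, $X_t$ is analytic near $T$. This gives the differentiability and the quadratic remainder, so only the derivative has to be found. We fix $\theta=0$, use a dot for the derivative at $T$ in the direction $\Delta$, and follow the chain $T\mapsto R\mapsto\Omega\mapsto X_t$.

Differentiating (\ref{R}) and using $R=I-T^T\Gamma=I-\Gamma^TT$, we get
\[
\dot R=-\Delta^T\Gamma-\Gamma^T\Delta+\Gamma^T(\Delta T^T+T\Delta^T)\Gamma=-\Gamma^T\Delta R-R\Delta^T\Gamma .
\]
For $i\le t<j$ we have $\tau_j=1$, so (\ref{eig}) gives
\[
v_i^T\dot Rv_j=-\frac{s_i\,w_i^T\Delta v_j+\tau_is_j\,w_j^T\Delta v_i}{(s_i^2+\tau_i)(s_j^2+1)},\qquad
\lambda_j-\lambda_i=\frac{s_i^2-\tau_is_j^2}{(s_i^2+\tau_i)(s_j^2+1)} .
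\]
The denominators cancel in the quotient. By Lemma \ref{lem:proj},
\begin{equation}\label{Y}
\dot\Omega=-\wh V_1Y^T\ov V_2^T-\ov V_2Y\wh V_1^T,\qquad
Y_{j-t,\,i}=\frac{s_i\,w_i^T\Delta v_j+\tau_is_j\,w_j^T\Delta v_i}{s_i^2-\tau_is_j^2},
\end{equation}
where $Y\in\R^{r\times t}$. Differentiating $X_t\Omega_{22}=-\Omega_{12}$ gives
\[
\dot X_t\Omega_{22}=-[I_n\ \ X_t]\,\dot\Omega\begin{bmatrix}0\\I_d\end{bmatrix}.
\]
Inserting (\ref{Y}) and using Lemma \ref{lem:X}, we obtain
\begin{equation}\label{dX}
\dot X_t=\ov V_{12}F_{\ov V_{22}}\,Y\,\wh V_{21}^T(\ov V_{22}\ov V_{22}^T)^{-1}+\wh V_{11}^{\dag T}\,Y^T\,\ov V_{22}^\dag ,
\end{equation}
that is, $\vc(\dot X_t)=(H_1+H_2)\vc(Y)$.

It remains to write $\vc(Y)$ in Kronecker form. The two blocks of $\wh Z\vc(\Delta)$ are the vectorizations of the $r\times t$ matrices
\[
(\bQ\wt U_2)^T\Delta\,[0\ \ \ov V_1]\qquad\mbox{and}\qquad \ov V_2^T\Delta^T[\bP U_C\ \ \bQ\wt U_1],
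\]
whose $(j-t,i)$ entries are $\tau_iw_j^T\Delta v_i$ and $w_i^T\Delta v_j$. The matrix $G$ multiplies these entries by $s_j$ and $s_i$ respectively, adds them, and divides by $s_i^2-\tau_is_j^2$. Hence $G\wh Z\vc(\Delta)=\vc(Y)$, which proves (\ref{main}).
\end{proof}

\begin{remark}
No singular vector is differentiated. Singular values may therefore be repeated within $S_C$, $\wt\Sigma_1$ or $\wt\Sigma_2$, and those in $\wt\Sigma_2$ may vanish. The proof also covers $p=0$, where it gives the formula of \cite{zmw} for the unconstrained problem.
\end{remark}

\begin{remark}\label{rem:unif}
Theorem \ref{thm:an} supplies the uniformity needed by the limit argument of \cite{ljw}. Let $K_\epsilon$ be the derivative of $\vc(X_{t(\epsilon)})$ with respect to the unweighted data $\vc(T)$. The second derivatives of $\mathcal X$ are bounded near $(T,0)$. Hence $K_\epsilon=K+\mathcal O(\epsilon^2)$, and the remainder in the first order expansion of $X_{t(\epsilon)}$ is $\mathcal O(\|\Delta\|_F^2)$ uniformly for small $\epsilon$.
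\end{remark}

\subsection{Normwise, mixed and componentwise condition numbers}

Following \cite{rice,gk,ljw}, define
\begin{align*}
\kappa^{\rm abs}&=\lim_{\delta\to0}\ \sup_{\|\Delta\|_F\le\delta}\frac{\|\Delta X_t\|_F}{\delta},&
\kappa^{\rm rel}&=\kappa^{\rm abs}\frac{\|T\|_F}{\|X_t\|_F},\\
m&=\lim_{\delta\to0}\ \sup_{|\Delta|\le\delta|T|}\frac{\|\Delta X_t\|_{\max}}{\delta\|X_t\|_{\max}},&
c&=\lim_{\delta\to0}\ \sup_{|\Delta|\le\delta|T|}\frac1\delta\Big\|\frac{\Delta X_t}{X_t}\Big\|_{\max},
\end{align*}
where matrix inequalities and quotients are entrywise. For $\kappa^{\rm rel}$ and $m$ we assume that $X_t\ne0$, and for $c$ we assume that $X_t$ has no zero entry. The exact expressions in \cite[Theorems 4.3 and 4.6]{ljw} now follow.

\begin{corollary}\label{cor:cond}
Under (\ref{hyp}) and the assumptions just stated,
\[
\kappa^{\rm abs}=\|(H_1+H_2)G\ov Z\|_2,\qquad
m=\frac{\big\||K|\vc(|T|)\big\|_\infty}{\|X_t\|_{\max}},\qquad
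c=\Big\|\frac{|K|\vc(|T|)}{\vc(|X_t|)}\Big\|_\infty,
\]
where
\[
\ov Z=\diag\big(D_\tau\otimes(\bQ\wt U_2)^T,\ \Xi\otimes I_r\big),\qquad
\Xi=\begin{bmatrix}I_p&0\\-\wt U_1^T\wt A\wt C^\dag U_C&I_k\end{bmatrix}.
\]
\end{corollary}

\begin{proof}
Over $|\Delta|\le\delta|T|$, the largest absolute value of each entry of $K\vc(\Delta)$ is the corresponding entry of $\delta|K|\vc(|T|)$. Together with (\ref{main}), this gives $m$ and $c$.

Also by (\ref{main}), $\kappa^{\rm abs}=\|K\|_2=\|KK^T\|_2^{1/2}$, so it suffices to show that $\wh Z\wh Z^T=\ov Z\,\ov Z^T$. The off-diagonal blocks of $\wh Z\wh Z^T$ vanish because $\ov V_1^T\ov V_2=0$. The first diagonal block is $D_\tau\otimes(\wt U_2^T\bQ^T\bQ\wt U_2)$. Since $[\bP U_C\ \ \bQ\wt U_1]=\diag(U_C,\wt U_1)\Xi^T$, the second is $\Pi_{(t,r)}(I_r\otimes\Xi\Xi^T)\Pi_{(t,r)}^T=\Xi\Xi^T\otimes I_r$. These are the diagonal blocks of $\ov Z\,\ov Z^T$.
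\end{proof}

\section{An example}

We illustrate (\ref{Y}) and (\ref{dX}) on a problem that can be solved by hand. Let $n=q=2$, $d=p=k=1$, and
\[
T=\begin{bmatrix}1&0&0\\ \alpha&2&0\\ \beta&0&1\end{bmatrix}.
\]
We may take $v_i=e_i$, the coordinate vectors. Then $X_t=0$, $(s_1,s_2,s_3)=(1,2,1)$, $w_1=e_1$, $w_2=e_2-\alpha e_1$ and $w_3=e_3-\beta e_1$. The formulae give
\[
\dot X_t=Y^T=\begin{bmatrix}\Delta_{13}\\ g/3\end{bmatrix},\qquad
g=2(\Delta_{23}-\alpha\Delta_{13})+(\Delta_{32}-\beta\Delta_{12}).
\]
For a direct check, neglect second order terms. The null space of the perturbed constraint then has the orthonormal basis $e_2-\Delta_{12}e_1$, $e_3-\Delta_{13}e_1$. In this basis the Gram matrix of the perturbed $\wt A$ has off-diagonal entry $g$ and diagonal entries near $4$ and $1$. The eigenvector for its smaller eigenvalue is $(g/3,-1)^T$. In the original coordinates this is $(\Delta_{13},\,g/3,\,-1)^T$, as predicted.

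\section{Conclusion}

Under the hypotheses (\ref{hyp}), the TLSE solution and the weighted TLS solutions for small $\epsilon$ are values of one analytic function, built from a spectral projector of the matrix (\ref{R}). Differentiating this function proves the first order perturbation formula of Liu, Jia and Wei, and its continuity in the weight parameter proves their limit theorem. The exact condition number formulae follow from the derivative. The computable upper bounds in \cite{ljw} are further consequences of that derivative and were not revisited here.

\end{document}
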